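\documentclass[10pt, conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}
\title{Short Proofs of Two Capacity Bounds for Private Information Retrieval on Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private information retrieval (PIR) when each edge of a graph carries $r$ files, stored at its two endpoints. Meel, Kong, Maranzatto, Tamo and Ulukus showed that a scheme of rate $R$ for $r=1$ with their symmetric retrieval property (each endpoint supplies exactly half of the bits of the desired file) yields rate $R/(2-2^{1-r})$ for every $r$. Their construction has $r$ interlocking stages. We prove the theorem by a single composition: on each edge, a server computes a two-server PIR answer, encodes it with a Reed--Solomon code of rate $1/2$, and uses the codeword as a file in the given scheme. We also give a short, self-contained proof of their general upper bound. The two bounds agree on multipaths with an even number of vertices.
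\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user download a file from several servers while hiding from each of them which file is wanted. The \emph{capacity} is the best possible ratio of file size to download. Sun and Jafar \cite{SJ17} determined it when every server stores every file. Raviv, Tamo and Yaakobi \cite{RTY} introduced a model of partial replication in which servers are vertices and files are edges. Capacity bounds for simple graphs were then obtained in \cite{BU19,SGT23}.

Meel, Kong, Maranzatto, Tamo and Ulukus \cite{source} placed $r$ files on each edge. Their main construction lifts any scheme for a simple graph with the \emph{symmetric retrieval property} (SRP) to the multigraph, and loses a factor of $2-2^{1-r}$ in rate. They also proved an upper bound for all graphs, containing the same factor. Both results reappear in \cite[Theorems IV.1 and IV.7]{journal}, and \cite[Theorem 8]{local} adapts the lifting to local privacy. Direct schemes for multigraphs, which do not start from a given scheme for the graph, are found in \cite{GWXZ,SK}.

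The lifting in \cite{source} runs the given scheme once for each nonempty subset of $[r]$, in $r$ stages. Each stage produces interference that the next one cancels. Bit indices must therefore be allocated across subsets, the two endpoints must exchange roles between matching runs, and privacy depends on this allocation together with a private permutation of every file.

In this work, we prove the lifting theorem under the same SRP hypothesis without any of these steps. We observe that an SRP scheme still runs if the endpoints of the desired edge hold \emph{different} files: it returns half of one and half of the other. If both files are codewords of a Reed--Solomon code of rate $1/2$, the user learns both in full. The scheme can thus deliver the two answers of an ordinary two-server PIR protocol. Its queries are left unchanged, and each server additionally receives only independent uniform vectors, so privacy is immediate.

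The ingredients are known. Running the given scheme on sums of parallel files is the idea of \cite{source}. The two-server protocol is that of \cite{chor}, with the zero query left unanswered and the download equalized by symmetrization, as in Tian, Sun and Chen \cite{TSC}. Random coefficients that are altered at one end of the desired edge also appear in \cite{RTY,SK}. Our contribution is to join the two protocols through the code. For the upper bound we claim no new idea. Our proof is the induction of \cite{SJ17}, arranged as one recursion, followed by a sum over edges in place of linear programming duality.

\section{Problem Formulation}
We use the model of \cite{source}. Let $G=(V,E)$ be a simple graph with $V=[N]$ and $E\neq\emptyset$, and let $r\geq1$. In the $r$-multigraph $G^{(r)}$, each edge $e$ carries files $W_{e,1},\ldots,W_{e,r}$, which are stored on the two servers in $e$. All files are independent and uniform on $\F_2^L$. We write $\cW_v$ for the files on server $v$, and $W_e$ for $W_{e,1}$ when $r=1$.

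To retrieve $W_\theta$, the user draws discrete queries $\cQ=(Q_v)_{v\in V}$ independently of the files. Server $v$ returns $A_v$, a fixed function of $Q_v$ and $\cW_v$. There are two requirements.
\begin{itemize}
\item \textbf{Reliability:} $H(W_\theta\mid A_{[N]},\cQ)=0$. Thus, decoding succeeds for every value of the files.
\item \textbf{Privacy:} for each $v$, the distribution of $(Q_v,A_v,\cW_v)$, or equivalently that of $Q_v$, does not depend on $\theta$.
\end{itemize}
The rate of a scheme is $L/\sum_v H(A_v)$. The capacity $\mathscr{C}(G^{(r)})$ is the supremum of the rates over all schemes and all $L$.

Since the queries are independent of the files, every set $\cY$ of files satisfies
\begin{align}\label{eq:local}
H(A_v\mid\cQ,\cY)=H(A_v\mid Q_v,\cY).
\end{align}
By privacy, this quantity does not depend on $\theta$. Throughout, $u_t$ is the $t$-th unit vector of $\F_2^r$.

\section{A Lower Bound on the PIR Capacity}

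\subsection{Motivating Example}\label{sec:example}
Take $r=2$ and the path $\mathbb{P}_3$, with edges numbered $1$ and $2$. Let each file have four bits, indexed by $p\in\F_2^2$. For an edge $e$ and $z\in\F_2^2$, consider the four bits
\begin{align*}
(p_1+z_1)W_{e,1}[p]+(p_2+z_2)W_{e,2}[p],\qquad p\in\F_2^2.
\end{align*}
The bit with $p=z$ is zero. Let $X_e(z)$ be the word formed by the other three. Replacing $z$ by $z+u_t$ adds $W_{e,t}[p]$ to bit $p$, so $X_e(z)$ and $X_e(z+u_t)$ together determine $W_{e,t}$.

The user draws independent uniform $z,z'$ and requests the answers in Table~\ref{tab:example}. In both cases the three answers reveal the two words on the desired edge, while each server sees only independent uniform vectors. The rate is $4/9$.

\begin{table}[h]
\centering
\caption{The composed scheme on $\mathbb{P}_3^{(2)}$.}
\label{tab:example}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|}
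\hline
$\theta$ & Server 1 & Server 2 & Server 3\\
\hline
$(1,t)$ & $X_1(z)$ & $X_1(z+u_t)+X_2(z')$ & $X_2(z')$\\
\hline
$(2,t)$ & $X_1(z)$ & $X_1(z)+X_2(z')$ & $X_2(z'+u_t)$\\
\hline
\end{tabular}
\end{table}

The only role of the path is to carry one word from each end of the desired edge to the user. We now show that every SRP scheme can do this.

\subsection{General Scheme by Composition}

\begin{definition}[SRP {\cite[Definition 1]{source}}]\label{def:srp}
A scheme for $G$ with file length $L'$ satisfies the SRP if the following holds for every desired edge $e=\{a,b\}$. The bit positions of $W_e$ split into two halves $B_a$ and $B_b$, which may depend on $\cQ$, such that for $v\in\{a,b\}$ the bits in $B_v$ are retrieved from server $v$, and
\begin{align}\label{eq:srp}
H(A_v\mid Q_v,\cW_v\setminus\{W_e\})=L'/2.
\end{align}
\end{definition}

In \cite{source}, the equal split and \eqref{eq:srp} are presented as two forms of one condition, so we take both to hold. By ``retrieved from server $v$'' we require only that these bits are determined by $A_v$, $\cQ$ and the files other than $W_e$. The scheme need not be linear.

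\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:lower}
If $G$ has a scheme $T$ of rate $R(G)$ that satisfies the SRP, then $G^{(r)}$ has a scheme of rate at least $R(G)/(2-2^{1-r})$. In particular,
\begin{align}\label{eq:lower}
\mathscr{C}\left(G^{(r)}\right)\geq\frac{R(G)}{2-2^{1-r}}.
\end{align}
\end{theorem}

\begin{Proof}
Let $T$ have file length $L'=2k$ and download $D'=\sum_vH(A_v)$. Suppose that $e$ is desired in $T$ and $v\in e$. Given $\cQ$ and the other files, $A_v$ has entropy $k$ by \eqref{eq:local} and \eqref{eq:srp}, and it determines the $k$ uniform bits $W_e|_{B_v}$. It has no entropy left once these bits are also given. In other words, \emph{server $v$ reads only the positions $B_v$ of $W_e$}.

Choose $\ell\geq1$ such that $m=(2^r-1)\ell$ satisfies $2^m\geq L'$. Let each file of $G^{(r)}$ consist of $2^r$ blocks of $k\ell$ bits, indexed by $p\in\F_2^r$. For an edge $f$ and $z\in\F_2^r$, put
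\begin{align}\label{eq:word}
X_f(z)[p]=\sum_{s=1}^r(p_s+z_s)\,W_{f,s}[p].
\end{align}
The block with $p=z$ is zero. The other blocks are independent and uniform, and they form a word $X_f(z)$ of $km$ bits. Regard this word as a polynomial of degree less than $k$ over $\F_{2^m}$. Let $C_f(z)$ be the $m\times L'$ binary array whose columns are its values at $L'$ fixed distinct points. By interpolation, any $k$ columns of $C_f(z)$ determine $X_f(z)$ and are jointly uniform.

To retrieve $W_{e,t}$, where $e=\{a,b\}$, the user draws the queries $\cQ$ of $T$ for $e$ and, independently, a uniform $z_f\in\F_2^r$ for each edge $f$. Server $v$ receives $Q_v$ and the vectors $z_f$ for $f\ni v$, except that $b$ receives $z_e+u_t$ in place of $z_e$. For each of its edges $f$, the server computes $C_f$ at the vector it received. Then, for each $i\in[m]$, it answers $Q_v$ as in $T$, using the $i$-th rows of these arrays as its files.

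\emph{Reliability:} Let $C^*$ agree with $C_e(z_e)$ on the columns $B_a$ and with $C_e(z_e+u_t)$ on the columns $B_b$. Since $a$ reads only $B_a$ and $b$ reads only $B_b$, the answers are exactly those of $T$ with $C^*$ stored on $e$ and $C_f(z_f)$ stored on each $f\neq e$. The user therefore decodes $C^*$, row by row. This gives $k$ columns of each of the two arrays, hence both words, and by \eqref{eq:word},
\begin{align*}
X_e(z_e)[p]+X_e(z_e+u_t)[p]=W_{e,t}[p]\quad\text{for all }p.
\end{align*}

\emph{Privacy:} For every $(e,t)$, the vectors sent to $v$ are uniform, mutually independent and independent of $Q_v$. The distribution of $Q_v$ does not depend on $e$, by the privacy of $T$.

\emph{Rate:} By privacy, any query that $v$ can receive in $T$ can also occur when a given edge $f\ni v$ is desired. Thus, $v$ reads at most $k$ columns of each of its arrays. Given the queries, these columns are jointly uniform, so its answer on each row has the same distribution as in $T$. By subadditivity of entropy, the download is at most $mD'$, and the rate is at least
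\begin{align*}
\frac{2^rk\ell}{mD'}=\frac{2^{r-1}}{2^r-1}\cdot\frac{L'}{D'}=\frac{R(G)}{2-2^{1-r}},
\end{align*}
as claimed.
\end{Proof}

\begin{remark}\label{rem:path}
The files above are $\ell$ times as long as those in \cite{source}, which does not affect capacity. For the path scheme of \cite{source}, where $L'=2$, we may take $\ell=1$, and the code is a repetition code. As in Section~\ref{sec:example}, each server then returns the sum of the words on its edges, and the user recovers the words successively from the two ends of the path. This costs $N(2^r-1)$ bits for a file of $2^r$ bits, so
\begin{align}\label{eq:path}
\mathscr{C}\left(\mathbb{P}_N^{(r)}\right)\geq\frac{2}{N}\cdot\frac{1}{2-2^{1-r}}.
\end{align}
\end{remark}

\begin{remark}\label{rem:linear}
Both our proof and that of \cite{source} use the split into $B_a$ and $B_b$. We make no claim about nonlinear schemes that satisfy \eqref{eq:srp} without such a split. For linear schemes, however, \eqref{eq:srp} alone implies \eqref{eq:lower}. We include this extension, which is not needed elsewhere.

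Let $A_v=\sum_{f\ni v}M_{v,f}W_f$, where the binary matrices $M_{v,f}$ are determined by $Q_v$. By \eqref{eq:srp} and privacy, each has expected rank $L'/2$. When $e=\{a,b\}$ is desired, reliability makes $w\mapsto(M_{a,e}w,M_{b,e}w)$ injective. The two ranks therefore sum to at least $L'$, and hence to exactly $L'$, their expected sum. So this map is onto the product of the two images. If $a$ and $b$ use different files $U$ and $U'$, a single file again explains both answers, and the user learns $M_{a,e}U$ and $M_{b,e}U'$.

Fix $0<\delta<1/2$ and replace the $m$ rows by $n$ independent runs of $T$. Choose the block length so that words have $(1/2-\delta)nL'+O(1)$ bits. For each edge, encode words by an independent uniformly random map into $(\F_2^{L'})^n$, which the user sends to both endpoints. Each server's inputs to $T$ are uniform, so the runs cost at most $nD'$.

For $f\ni v$, a given wrong word yields the same $n$ products with $M_{v,f}$ as the true word with probability $2^{-\rho}$, where $\rho$ is the sum of the $n$ ranks. Since $\rho/n\to L'/2$ in probability, the union bound shows that such a wrong word exists with probability $o(1)$. The server can detect this event, and then appends its true word. Decoding is thus always correct, privacy holds as before, and the added entropy is $o(n)$. As $n\to\infty$, we obtain the lower bound $(1-2\delta)R(G)/(2-2^{1-r})$, and $\delta\to0$ gives \eqref{eq:lower}.
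\end{remark}

\section{An Upper Bound on the PIR Capacity}
Write $\Delta(G)$ for the maximum degree of $G$, and $\nu(G)$ for the largest number of pairwise disjoint edges in $G$.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:upper}
For every simple graph $G=(V,E)$ with $E\neq\emptyset$ and every $r\geq1$,
\begin{align}
\mathscr{C}\left(G^{(r)}\right)\leq\min\left(\frac{\Delta(G)}{|E|},\frac{1}{\nu(G)}\right)\cdot\frac{1}{2-2^{1-r}}.
\end{align}
\end{theorem}

\begin{remark}
The case $r=1$ is due to Sadeh, Gu and Tamo \cite{SGT23}. For even $N$ we have $\nu(\mathbb{P}_N)=N/2$, so \eqref{eq:path} holds with equality, as found in \cite{source}.
\end{remark}

\begin{Proof}
Fix a scheme and an edge $e=\{a,b\}$. For $0\leq s\leq r$, let $\cY_s$ consist of all files except $W_{e,s+1},\ldots,W_{e,r}$, and put
\begin{align*}
d_s=H(A_a\mid\cQ,\cY_s)+H(A_b\mid\cQ,\cY_s).
\end{align*}
By \eqref{eq:local} and privacy, these numbers do not depend on $\theta$. To compare $d_{s-1}$ with $d_s$, we may therefore take $\theta=(e,s)$. Given $\cQ$ and $\cY_{s-1}$, the answers of all servers outside $e$ are known, so $(A_a,A_b)$ determines $W_{e,s}$. Hence,
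\begin{align*}
d_{s-1}&\geq H(A_a,A_b\mid\cQ,\cY_{s-1})\\
&=L+H(A_a,A_b\mid\cQ,\cY_s)\;\geq\;L+d_s/2,
\end{align*}
where the equality is the chain rule, and the last step holds because a joint entropy is at least each of its two marginal entropies. Starting from $d_r=0$, we obtain
\begin{align}\label{eq:edge}
H(A_a)+H(A_b)\geq d_0\geq(2-2^{1-r})L.
\end{align}
Summing \eqref{eq:edge} over all edges counts each server at most $\Delta(G)$ times. Summing it over a maximum matching counts each server at most once. Therefore,
\begin{align*}
\sum_{v}H(A_v)\geq\max\left(\frac{|E|}{\Delta(G)},\,\nu(G)\right)(2-2^{1-r})L,
\end{align*}
which is the stated bound on the rate.
\end{Proof}

\end{document}
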